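# Hedging Characterizes Distribution-Free Relative-Error Sampling Bounds for Two-Stage and Scalar-Shock Multistage Convex Programs

Claude

*Autonomous unpublished manuscript*

Levi, Roundy and Shmoys showed that the newsvendor problem and its multiperiod extension can be solved to within a factor $1+\epsilon$ from a number of samples that does not depend on the demand distributions. We ask which stochastic programs have this property. A *hedge* for a known distribution is a policy that remains within $1+\epsilon$ of optimal when that distribution is mixed with an arbitrary one of weight $p$. For two classes of programs with nonnegative convex costs, we prove that distribution-free sample bounds exist at every accuracy if and only if, at every accuracy, all distributions have hedges with a common $p>0$.

The first class consists of two-stage programs with $d$ first-stage variables, finite costs, bounded level sets and arbitrary scenarios. The second consists of $T$-stage programs that are jointly convex in the decisions and in independent scalar shocks, with any number of decision variables. Up to logarithms and constant factors in $\epsilon$, the number of samples required equals $1/p$ to within a factor $d/\epsilon$ in the first class, and to within a polynomial in $T/\epsilon$ in the second.

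We make the criterion explicit in two settings. Two-stage linear programs of the first class with random right-hand sides need either no samples, or $\Theta(\epsilon^{-2})$ samples, or infinitely many for small $\epsilon$. The multiperiod inventory model with a convex mismatch cost $c$ that vanishes only at zero has a distribution-free bound exactly when $c(-2u)/c(u)$ is bounded.

*Key words:* inventory; stochastic programming; sampling; relative error; nonparametric

*MSC2020 Subject Classification:* Primary: 90C15; Secondary: 90B05, 68Q32

---

**1. Introduction** This paper is about the reach of a guarantee of Levi, Roundy and Shmoys [14]. For the newsvendor problem and its multiperiod extension, they computed from samples a policy whose expected cost is at most $1+\epsilon$ times the optimum. The number of samples is the same for all demand distributions with a finite mean. No bound on the support, the variance or the scale of demand is needed, and under such weak assumptions the optimal cost itself cannot be estimated.

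Guarantees of this kind have been proved for several other models, each time through the particular structure of the model. They are fragile. We shall see that no number of samples yields any finite approximation ratio if holding costs are linear and backlogging costs are quadratic. The same is true, with linear holding and shortage costs, for two warehouses that each have a market of their own and share a third. We seek the property that separates these models from the newsvendor problem.

Let $N(\epsilon)$ be the least number of samples per stage with which some algorithm attains expected relative error $\epsilon$ on every distribution. We compare $N(\epsilon)$ with a quantity that involves no sampling. Suppose that a nominal distribution $Q$ is given explicitly, and that the true distribution is $(1-p)Q+pR$ for an unknown $R$. A *hedge* for $Q$ is a single policy that is within $1+\epsilon$ of optimal for every $R$. The *hedging radius* $p(\epsilon)$ is the largest $p$ for which every $Q$ has a hedge. A hedge may be very expensive in a rare scenario, provided that a planner who knew about the scenario could not have done much better.

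Our main result is that the hedging radius determines the sample complexity in two broad classes of programs with nonnegative costs. Below, $C$ denotes a universal constant.

*Two-stage programs* (Theorem 3.1). Suppose that the cost is finite and convex in $d$ first-stage variables, and has bounded level sets in at least one scenario. Its dependence on the scenario is arbitrary. Then, for $\epsilon\le 1/6$,
$$N(\epsilon)\ge\frac{1}{2p(2\epsilon)},\qquad N(22\epsilon)\le \frac{Cd}{\epsilon\,p(\epsilon)}\log\frac{d}{\epsilon\,p(\epsilon)}.$$

*Multistage programs* (Theorem 4.1). Suppose that there are $T$ independent scalar shocks, and that the cost and the constraints are jointly convex in the decisions and the shocks. Then, for $\epsilon\le1$,
$$N(\epsilon)\ge\frac{1}{2Tp(2\epsilon)},\qquad N(3\epsilon)\le \frac{CT^3}{\epsilon^3\,p(\epsilon)}\log^2\frac{T}{\epsilon\,p(\epsilon)}.$$
The number of decision or state variables does not appear. This class contains the convex formulations of inventory models with lead times, capacities, several suppliers and several echelons.

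In both classes, hedging is also necessary and sufficient for the existence of high-confidence guarantees in the sense of [14]. Thus, rare events that cannot be hedged are the only obstacle to distribution-free relative-error bounds.

We then make the criterion explicit in two settings. The first is the multiperiod model of [14] with an arbitrary convex cost $c$ on the net inventory that vanishes only at zero. If $c(-2u)/c(u)$ is bounded, then polynomially many samples in $T$ and $1/\epsilon$ suffice. Otherwise no finite ratio is attainable (Theorem 4.2).

The second is the class of two-stage linear programs with random right-hand sides, relatively complete recourse, nonnegative costs and bounded level sets. We show that each of them is trivial, or needs $\Theta(\epsilon^{-2})$ samples, or has no distribution-free bound for small $\epsilon$ (Theorem 5.1). The dividing line is a single inequality on undominated decisions. It is the inequality that underlies both the newsvendor bound and the bounded-inflation models of Shmoys and Swamy [18]. Whenever any algorithm succeeds on such a program, so does the *sample average approximation* (SAA) restricted to undominated decisions. This last statement is false for general convex programs.

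The necessity of hedging follows by averaging the outputs of an algorithm. Sufficiency is harder, because the true distribution need not be a small contamination of the empirical one; the two may be nearly mutually singular. In the two-stage case we show that the empirical distribution has a hedge in a short list determined by only two of the samples. In the multistage case we round each shock to a data-dependent grid and run a hedge on the rounded shocks. Convexity then reduces the analysis to a statement about one real random variable.

The results have limits. They concern the number of samples and not the running time. The multistage bounds do not match in $T$ and $\epsilon$, and for linear costs they do not improve on specialized analyses. Multistage programs with vector-valued shocks are not characterized here. We do show that, already for planar shocks, no bound can be independent of the number of decision variables.

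We turn to earlier work. For the newsvendor problem, the bound of [14] was sharpened by Levi, Perakis and Uichanco [13], and Besbes and Mouchtaki [4] determined the exact worst-case relative regret. Cheung and Simchi-Levi [6] treated capacitated models and proved a newsvendor lower bound. Halman [9] treated a class of sample-based dynamic programs, and Zhang, Gao, Wang and Zhou [24] treated series systems. Shmoys and Swamy [18], Charikar, Chekuri and Pál [5], and Swamy and Shmoys [20] obtained relative-error bounds when recourse costs exceed first-stage costs by a bounded factor. The structural lemma in the last section of [14] converts first-order information into relative error for costs that lie above a cone. All of these works concern particular models or sufficient conditions. We know of no earlier necessary and sufficient condition for either of our classes.

More is known for additive error. Xie, Ma and Xin [22] and Qin, Simchi-Levi and Zhu [17] give sharp rates for inventory models with bounded demand. Shalev-Shwartz, Shamir, Srebro and Sridharan [19] characterize learnability of bounded losses through stability. Closest to our question is the work of Areces and Duchi [1], who characterize the single-stage convex problems whose additive error can be driven to zero uniformly over distributions. The two questions have different answers. The newsvendor problem with unbounded demand is unsolvable in their sense, whereas our warehouse example, even with bounded stocks and demands, is unsolvable in ours. Yang and Yuan [23] also trace failures of SAA to rare tail perturbations, in a local analysis of linear stochastic optimization.

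Several of our tools are classical. Contamination neighborhoods are due to Huber [11], and Dupačová [7] used them for sensitivity analysis of stochastic programs. Lower bounds through unseen events go back to Bahadur and Savage [2] and appear in [18]. Section 3 uses sample compression [15] and a variance–mean relation of the kind studied in [3]. The mean-preserving rounding in Section 4 is that of the Edmundson–Madansky bound [16] and of barycentric scenario trees [8]. Lemma 5.1 is a uniform version, for infinitely many objectives, of Isermann's theorem on proper efficiency [12].

Section 2 defines hedges and proves that they are necessary. Sections 3 and 4 prove that they are sufficient for two-stage and multistage programs, respectively. Section 5 classifies linear programs.

**2. Hedges** In this section we set up a model that contains both classes and derive the lower bounds. For a finitely supported measure $M$ and a function $g$, we write $Mg=\sum_zM(z)g(z)$, with the sum taken over the support. The total mass of $M$ is $|M|$, and $\mathbf 1_z$ is the point mass at $z$. Inequalities between measures are pointwise.

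**2.1 The Model** In each stage $t=1,\dots,T$ we choose $x_t\in\mathbb R^{d_t}$ and then observe a shock $z_t\in Z_t$. A final decision $x_{T+1}\in\mathbb R^{d_{T+1}}$ follows the last shock. We allow $d_t=0$. The total cost $f(x,z)\in[0,\infty]$ is convex in $x$, and the value $\infty$ encodes constraints.

A *policy* $\pi$ specifies each $x_t$ as a function of $z_1,\dots,z_{t-1}$. The shocks are independent, with distribution $P=P_1\times\dots\times P_T$. We write
$$L(\pi,P)=E_P[f(\pi(z),z)],\qquad \mathrm{OPT}(P)=\inf_\pi L(\pi,P).$$
An *algorithm* knows $f$, receives $N\ge1$ independent samples of each shock, may use finitely many random bits, and returns a policy $\hat\pi$.

**Definition 2.1** *The* sample complexity $N(\epsilon)$ *is the least $N$ for which some algorithm satisfies $E[L(\hat\pi,P)]\le(1+\epsilon)\mathrm{OPT}(P)$ for every finitely supported $P$. It is $\infty$ if there is no such $N$. The program is* learnable *if $N(\epsilon)<\infty$ for every $\epsilon>0$.*

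The support of $P$ is unknown and may be arbitrarily large. The restriction to finite supports serves only to avoid questions of measurability, as the next lemma shows.

LEMMA 2.1 *Suppose that an algorithm satisfies the inequality of Definition 2.1, and that the cost it incurs is a measurable function of the samples and the shocks. Then the inequality holds for all independent distributions, with $\mathrm{OPT}$ taken over measurable policies.*

PROOF. Let $P^M_t$ be the empirical distribution of $M$ independent draws from $P_t$. Since $E[L(\pi,P^M)]=L(\pi,P)$ for each fixed $\pi$, we have $E[\mathrm{OPT}(P^M)]\le \mathrm{OPT}(P)$.

Running the algorithm on $P^M$ and executing its policy uses $N+1$ draws with replacement in each stage. With probability at least $1-T(N+1)^2/M$ no index is repeated. Conditional on this event, the draws are independent samples from the distributions $P_t$. Costs are nonnegative, so
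$$\big(1-T(N+1)^2/M\big)E[L(\hat\pi,P)]\le(1+\epsilon)\mathrm{OPT}(P).$$
Now let $M\to\infty$. □

From here on, all distributions have finite support.

**Definition 2.2** *A policy $\pi$ is an* $(\epsilon,p)$-hedge *for $Q=Q_1\times\dots\times Q_T$ if $L(\pi,P)\le(1+\epsilon)\mathrm{OPT}(P)$ for every product distribution $P$ with $P_t\ge(1-p)Q_t$ for all $t$. The* hedging radius $p(\epsilon)$ *is the supremum of the values $p\in(0,\frac12]$ for which every $Q$ has an $(\epsilon,p)$-hedge. It is $0$ if there are no such values.*

**2.2 Hedges Are Necessary** An algorithm whose samples come from $Q$ cannot rule out a small contamination of $Q$. Its average output must therefore be a hedge.

LEMMA 2.2 *If $N=N(\epsilon)$ is finite and $p\in(0,\frac12]$, then every $Q$ has a $((1-p)^{-NT}\epsilon,\,p)$-hedge. In particular, $N(\epsilon)\ge1/(2Tp(2\epsilon))$.*

PROOF. Run the algorithm on samples from $Q$, and let $\bar\pi=E_Q[\hat\pi]$. This is a finite convex combination of policies, and hence a policy.

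Let $P_t\ge(1-p)Q_t$ for all $t$, and assume $\mathrm{OPT}(P)<\infty$. Each array of samples is at most $(1-p)^{-NT}$ times as likely under $Q$ as under $P$. The regret $L(\hat\pi,P)-\mathrm{OPT}(P)$ is nonnegative. By convexity,
$$L(\bar\pi,P)-\mathrm{OPT}(P)\le E_Q[L(\hat\pi,P)-\mathrm{OPT}(P)]\le(1-p)^{-NT}\epsilon\,\mathrm{OPT}(P).$$
For the last claim take $p=1/(2NT)$, so that $(1-p)^{NT}\ge\frac12$. □

The guarantees of [14] hold with a specified confidence rather than in expectation. Averaging does not work for them, since a rare output may be arbitrarily bad. We replace the average by a robust one, built stage by stage with Helly's theorem.

LEMMA 2.3 *Let $0<\epsilon\le1$ and $\delta\le\epsilon/(4\prod_{t=1}^{T+1}(d_t+1))$. Suppose that, for every $P$, an algorithm with $N$ samples satisfies $L(\hat\pi,P)\le(1+\epsilon)\mathrm{OPT}(P)$ with probability at least $1-\delta$. Then $p(3\epsilon)\ge1/(2NT)$.*

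PROOF. Fix $Q$, and let the algorithm return the policy $\pi^j$ with probability $\mu_j$ when it is run on samples from $Q$. For a set $B$ of indices, call a probability vector $w$ *admissible for $B$* if it vanishes on $B$ and $w\le(1+\epsilon)\mu$. Put $\beta_t=\frac\epsilon2\prod_{s\le t}(d_s+1)^{-1}$.

Along each path $z$ we choose decisions $\bar x_1,\bar x_2,\dots$ that maintain the following invariant. For every $B$ with $\mu(B)\le\beta_t$, some $w$ that is admissible for $B$ satisfies
$$\bar x_s=\sum_jw_j\pi^j_s(z)\quad\text{for all }s\le t.$$
For $t=0$ the invariant holds with $w$ equal to $\mu$ conditioned on the complement of $B$.

Assume the invariant for $t-1$. Let $C_B\subseteq\mathbb R^{d_t}$ be the set of points $\sum_jw_j\pi_t^j(z)$, where $w$ is admissible for $B$ and reproduces $\bar x_1,\dots,\bar x_{t-1}$. This set is convex. Take any $d_t+1$ sets $B$ of measure at most $\beta_t$. Their union $B'$ has measure at most $\beta_{t-1}$, so $C_{B'}$ is nonempty, and it is contained in each of the corresponding sets $C_B$. By Helly's theorem, all the sets $C_B$ with $\mu(B)\le\beta_t$ have a common point $\bar x_t$. These sets depend only on $z_1,\dots,z_{t-1}$, so the construction defines a policy $\bar\pi$.

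Now let $P_t\ge(1-\frac1{2NT})Q_t$ for all $t$, and let $B$ consist of the indices $j$ with $L(\pi^j,P)>(1+\epsilon)\mathrm{OPT}(P)$. The likelihood comparison in Lemma 2.2 gives $\mu(B)\le2\delta\le\beta_{T+1}$. By the invariant and convexity, on every path,
$$f(\bar\pi(z),z)\le(1+\epsilon)\sum_{j\notin B}\mu_jf(\pi^j(z),z).$$
Hence $L(\bar\pi,P)\le(1+\epsilon)^2\mathrm{OPT}(P)\le(1+3\epsilon)\mathrm{OPT}(P)$. □

Both upper bounds use the following form of Bernstein's inequality.

LEMMA 2.4 *Let $\hat P$ be the empirical distribution of $N$ independent samples from $P$, and condition on at most three of the samples. Let $g$ and $G$ depend only on these samples, with $|g|\le G$ on the support of $P$. For $0<\gamma\le1$ and $s>0$, with conditional probability at least $1-e^{-s}$,*
$$Pg\le\hat Pg+\gamma P|g|+\frac{(s+6)G}{\gamma N}.$$

PROOF. We may assume $G>0$. Let $\nu=Pg-\gamma P|g|$. The inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$ gives $Pe^{-\gamma g/G}\le e^{-\gamma\nu/G}$. By Markov's inequality, the sum of $\nu-g$ over the unconditioned samples exceeds $sG/\gamma$ with probability at most $e^{-s}$. Each of the other samples contributes at most $2G$. □

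**3. Two-Stage Programs** In this section $T=1$, and the second-stage decision has been optimized out. We choose $x$ from a nonempty convex set $X\subseteq\mathbb R^d$, where $d\ge1$, and pay $\ell_x(z)=\ell(x,z)\in[0,\infty)$. The scenario $z$ lies in an arbitrary set $Z$. We assume that $\ell(\cdot,z)$ is convex for every $z$ and has bounded level sets for at least one $z$.

Let $x$ be an $(\epsilon,p)$-hedge for $Q$. Apply Definition 2.2 to $Q$ and to $(1-p)Q+p\mathbf 1_z$. This shows that, for all $x'\in X$ and $z\in Z$,
$$\ell_x(z)-(1+\epsilon)\ell_{x'}(z)\le\frac1p\,Q\big((1+\epsilon)\ell_{x'}-\ell_x\big),\tag{1}$$
and that the right-hand side is nonnegative. In particular, if $\epsilon\le1$ and $a$ is a hedge for the point mass at $z'$, then
$$\ell_a(z)\le(1+\epsilon)\ell_{x'}(z)+\frac2p\,\ell_{x'}(z')\qquad\text{for all }x'\in X,\ z\in Z.\tag{2}$$

**3.1 Hedging the Empirical Distribution** Fix $\epsilon\le\frac16$ and $p\le\frac12$, and suppose that every $Q$ has an $(\epsilon,p)$-hedge $h(Q)$. Let $\hat P$ be the empirical distribution of the samples $z^1,\dots,z^N$. The natural decision is $h(\hat P)$, but it may overfit. No fixed discretization of $X$ is available, since the scale of the problem is unknown. We therefore let the samples choose the discretization.

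LEMMA 3.1 *Let $\mathcal B\subseteq\mathbb R^d$ be bounded and convex, and let $0<\theta<1$. There is a set $F\subseteq\mathcal B$ with $|F|\le(1+4d/\theta)^d$ that meets $(1-\theta)x+\theta\mathcal B$ for every $x\in\mathcal B$.*

PROOF. Let $k$ be the affine dimension of $\mathcal B$; the case $k=0$ is trivial. Choose a simplex with vertices in $\mathcal B$ whose $k$-dimensional volume is at least half the supremum. Use affine coordinates in which this simplex is $\{u\ge0:\sum_iu_i\le1\}$.

Replacing its $i$th unit vertex by $u\in\mathcal B$ multiplies the volume by $|u_i|$. Hence $\mathcal B\subseteq[-2,2]^k$. Let $F=\mathcal B\cap(\theta/k)\mathbb Z^k$. The set $(1-\theta)x+\theta\mathcal B$ lies in $\mathcal B$ and contains a closed cube of side $\theta/k$, so it meets $F$. □

LEMMA 3.2 *There are lists $F(z',z'')\subseteq X$, indexed by pairs of scenarios and of size at most $\bar F=(1+112dN/(\epsilon p^2))^d$, with the following property. For every sample there is an index $j$ such that $F(z^1,z^j)$ contains a $(2\epsilon,p)$-hedge for $\hat P$.*

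PROOF. Given $z'$ and $z''$, let $a=h(\mathbf 1_{z'})$ and
$$\mathcal B=\Big\{b\in X:\ \ell_b(z)\le\frac2p\big(\ell_a(z)+\ell_a(z'')\big)\text{ for all }z\in Z\Big\}.$$
This set is convex, and it is bounded by the assumption on level sets. Let $F(z',z'')$ be given by Lemma 3.1 with $\theta=\epsilon p^2/(28N)$.

Take $z'=z^1$, and let $z''=z^j$ maximize $\ell_a$ over the sample. Inequality (1) with $x'=a$ shows that $h(\hat P)\in\mathcal B$. The list therefore contains a point $y=(1-\theta)h(\hat P)+\theta b$ with $b\in\mathcal B$. Applying (2) twice, we get, for all $x'$ and $z$,
$$\ell_b(z)\le\frac4{p^2}\big(\ell_{x'}(z)+2\ell_{x'}(z^1)+\ell_{x'}(z^j)\big)\le\frac4{p^2}\big(\ell_{x'}(z)+3N\hat P\ell_{x'}\big).$$
If $P'\ge(1-p)\hat P$, then $\hat P\le2P'$, and so $P'\ell_b\le(28N/p^2)\mathrm{OPT}(P')$. By convexity, $P'\ell_y\le(1+\epsilon)\mathrm{OPT}(P')+\epsilon\,\mathrm{OPT}(P')$. □

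The algorithm returns the hedge $\hat y$ provided by Lemma 3.2. We compare $\hat y$ with a hedge for the true distribution. Each of the two hedges bounds the other through (1). Their difference is therefore essentially bounded, even though neither cost is.

THEOREM 3.1 *Consider a two-stage program with finite nonnegative costs that are convex in $d$ variables and have bounded level sets in some scenario. For every $\epsilon>0$ we have $N(\epsilon)\ge1/(2p(2\epsilon))$. If $\epsilon\le\frac16$ and $p(\epsilon)>0$, then*
$$N(22\epsilon)\le\frac{Cd}{\epsilon\,p(\epsilon)}\log\frac d{\epsilon\,p(\epsilon)}.$$

PROOF. The lower bound is Lemma 2.2. For the upper bound put
$$p=p(\epsilon)/2,\qquad \delta=\epsilon p/4,\qquad s=\log(N\bar F/\delta).$$
A sample size of the stated order satisfies $N\ge4(s+6)/(\epsilon p)$.

Let $P$ be the true distribution, and let $v=\ell_{h(P)}$. For $y\in X$ define
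$$g_y=\operatorname{sign}(\ell_y-v)\,\big(|\ell_y-v|-2\epsilon v\big)^+,$$
and let $G_y$ be the maximum of $|g_y|$ on the support of $P$. Call the sample *good* if, for every $j$ and every $y\in F(z^1,z^j)$,
$$Pg_y\le\hat Pg_y+\epsilon P|g_y|+pG_y/4.\tag{3}$$
Fix $i$. For each $j$, apply Lemma 2.4 conditionally on $z^1,z^j,z^i$, and take a union bound over the list and over $j$. It follows that, conditional on $z^i$, the sample is bad with probability at most $\delta$.

Write $u=\ell_{\hat y}$, $\Delta=P(u-v)$ and $\alpha=1+2\epsilon$, and set
$$m=\hat P(\alpha v-u),\qquad r=P(\alpha u-v)=\alpha\Delta+2\epsilon Pv.$$
The decisions $\hat y$ and $h(P)$ are $(2\epsilon,p)$-hedges for $\hat P$ and $P$, respectively. By (1), the numbers $m$ and $r$ are nonnegative, and
$$u-\alpha v\le m/p,\qquad v-\alpha u\le r/p.\tag{4}$$
Where $u\ge v$, the first inequality gives $|u-v|\le2\epsilon v+m/p$. Where $u<v$, the second gives $|u-v|\le2\epsilon v+r/p$. Hence $G_{\hat y}\le(m+r)/p$. The definition of $g=g_{\hat y}$ also gives
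$$\Delta\le Pg+2\epsilon Pv,\qquad\hat Pg\le4\epsilon\hat Pv-m,\qquad P|g|\le\Delta+2Pv.$$
On a good sample, we substitute these bounds into (3) and obtain
$$\Delta\le4\epsilon\hat Pv+\tfrac92\epsilon Pv+(\epsilon+\tfrac\alpha4)\Delta-\tfrac34m.$$
Since $\epsilon+\alpha/4\le\frac12$, this implies $\Delta\le8\epsilon\hat Pv+9\epsilon Pv$. As $E[\hat Pv]=Pv$, good samples contribute at most $17\epsilon Pv$ to $E[\Delta]$.

On any sample, (4) gives $\Delta\le Pu\le2Pv+2\hat Pv/p$. Each term $v(z^i)$ of $\hat Pv$ depends on one sample, and conditional on that sample the bad event has probability at most $\delta$. Bad samples therefore contribute at most $4\delta Pv/p=\epsilon Pv$. Altogether,
$$E[Pu]\le(1+18\epsilon)Pv\le(1+18\epsilon)(1+\epsilon)\mathrm{OPT}(P)\le(1+22\epsilon)\mathrm{OPT}(P).\qquad□$$

COROLLARY 3.1 *For the programs of Theorem 3.1, the following are equivalent.*

*(i) The program is learnable.*

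*(ii) For all $\epsilon,\delta>0$, a number of samples that does not depend on the distribution suffices for relative error $\epsilon$ with probability at least $1-\delta$.*

*(iii) $p(\epsilon)>0$ for every $\epsilon>0$.*

PROOF. By Markov's inequality, $N(\epsilon\delta)$ samples suffice in (ii), so (i) implies (ii). Lemma 2.3 shows that (ii) implies (iii). Theorem 3.1 shows that (iii) implies (i). □

**3.2 Examples and Tightness** Suppose that optimal decisions exist and that, for some $\lambda\ge1$,
$$\ell(x,w)-\ell(x',w)\le\lambda\big(\ell(x,z)+\ell(x',z)\big)\qquad\text{for all }z,w\in Z\tag{5}$$
and all decisions $x,x'$. Let $x$ be optimal for $Q$, and let $P=(1-p)Q+pR$. For every $x'$,
$$P(\ell_x-\ell_{x'})\le pR(\ell_x-\ell_{x'})\le2p\lambda\,Q\ell_{x'}\le\frac{2p\lambda}{1-p}P\ell_{x'}.$$
Thus $p(\epsilon)\ge\epsilon/(3\lambda)$ for $\epsilon\le1$, and Theorem 3.1 gives $N(\epsilon)=O(d\lambda\epsilon^{-2}\log(2d\lambda/\epsilon))$.

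The newsvendor cost with unit holding cost $h$ and unit penalty $b$ satisfies (5) with $\lambda=\max(b,h)/\min(b,h)$. We recover the order of the bound in [13], up to the logarithm. A bounded-inflation model has $\ell=c(x)+q(x,z)$, where $c\ge0$ and $0\le q(x,z)\le q(0,z)\le q(x,z)+\lambda c(x)$. It also satisfies (5), because the left-hand side is at most $c(x)+\lambda c(x')$.

*Example 3.1 (the upper bound is tight up to the logarithm).* Let $X=[-1,1]^d$ and $\lambda\ge1$. There is a null scenario of cost $1$. There are also scenarios $(i,\sigma)$, for $i\le d$ and $\sigma=\pm1$, of cost $1+\lambda(1-\sigma x_i)$. Then (5) holds.

Let $\epsilon\le\frac18$ and $\theta=4\epsilon$. For $s\in\{\pm1\}^d$, let $P_s$ give probability $(1+\sigma s_i\theta)/(2d\lambda)$ to $(i,\sigma)$, and the remaining probability to the null scenario. Then $P_s\ell_x=2-\theta\, s^\top x/d$. Distributions that differ in one sign have Kullback–Leibler divergence at most $8\theta^2/(d\lambda)$.

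If $N\le d\lambda/(16\theta^2)$, then by Pinsker's inequality the laws of their samples are within total variation $\frac12$. For a uniformly random $s$, every algorithm then has $E[s_i\hat x_i]\le\frac12$ for all $i$, and its expected regret is at least $\theta/2$. Hence $N(\epsilon)>d\lambda/(256\epsilon^2)$.

*Example 3.2 (SAA can fail on a learnable program).* Let $X=[0,1]$, $Z=[0,\infty)$ and $\ell(x,z)=1+x+(z-z^2x)^+$. Restricting $x$ to $[\epsilon,1]$ raises the optimum by a factor of at most $1+\epsilon$. The restricted costs lie in $[1,2+1/(4\epsilon)]$ and so satisfy (5). Hence the program is learnable.

Now put probability $1/(2N)$ on a large value $M$ and the rest on $0$. With probability at least $\frac12$ the unique SAA solution is $x=0$. Its cost exceeds $M/(2N)$, while the optimum is at most $2$.

**4. Multistage Programs** We return to the model of Section 2.1, under two further assumptions. Each $Z_t$ is an interval of the real line, and $f$ is jointly convex in $(x,z)$. The dimensions $d_t$ are arbitrary, and nothing is assumed about level sets or feasibility. Joint convexity holds whenever the costs are convex and the shocks enter the right-hand sides of linear constraints. Several independent demands in one period count as consecutive shocks with no decision between them.

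*Outline of the algorithm.* A hedge for the empirical distribution treats every unseen value of a shock as a rare event, whereas in reality almost every value may be unseen. We therefore round each observed shock to neighboring sample values in a way that preserves its mean. The algorithm takes a hedge for an estimate of the rounded distribution and averages its decisions over the rounding. The extreme tails are neither rounded nor estimated. They form the contamination against which the hedge protects.

For nonnegative measures $M_1,\dots,M_T$, not necessarily of mass one, define $L(\pi,M)$ and $\mathrm{OPT}(M)$ by summing against the product measure. The next lemma allows us to compare optimal values one shock at a time.

LEMMA 4.1 *Suppose that $M_tg\le\beta P_tg$ for every $t$ and every convex $g:Z_t\to[0,\infty]$. Then $\mathrm{OPT}(M)\le\beta^T\mathrm{OPT}(P)$.*

PROOF. Fix $t$, and fix measures for the other shocks. Fix also the rules for $x_1,\dots,x_t$, which do not depend on $z_t$. Let $g(\zeta)$ be the infimum, over the rules for the later decisions, of the cost summed over the other shocks when $z_t=\zeta$.

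These later rules form a vector space, and the sum is jointly convex in the rules and $\zeta$. Hence $g$ is nonnegative and convex. The later rules can be chosen separately for each $\zeta$, so the optimal value is the infimum of $M_tg$ over the rules for $x_1,\dots,x_t$. The optimal value with $M_t$ is therefore at most $\beta$ times the optimal value with $P_t$. Apply this to each $t$ in turn. □

**4.1 Rounding a Single Shock** In this subsection $P$ is a distribution on an interval. Fix $0<\gamma\le1$ and $0<p\le\frac12$. For a sufficiently large universal constant $C_0$, set
$$r=\Big\lceil\frac{C_0}\gamma\log\frac2{\gamma p}\Big\rceil,\quad n=\Big\lceil\frac{4r}p\Big\rceil+1,\quad\delta=\frac{\gamma p}{3n},\quad m=\Big\lceil\frac{4n}{\gamma^2}\Big(6+\log\frac{2n}\delta\Big)\Big\rceil.$$
Then $r\ge2/\gamma$ and $4e^{-r/4}\le\delta$. Moreover, $n+m=O(\gamma^{-3}p^{-1}\log^2(2/(\gamma p)))$.

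Draw a first batch $\xi_1,\dots,\xi_n$ from $P$. Let $I$ be the closed interval from its $r$th smallest to its $r$th largest element. The distinct values of the batch that lie in $I$ are called *knots*.

Define a Markov kernel $K$ as follows. Knots and points outside $I$ stay where they are. Any other point moves to one of the two adjacent knots, with the probabilities that preserve its mean. We write $PK$ for the distribution of a rounded draw from $P$.

LEMMA 4.2 *For every nonnegative convex $g$, we have $E[(PK)g]\le(1+2/r)Pg$.*

PROOF. We may assume $Pg<\infty$. Let $\xi_0$ be a further draw, which is to be rounded. Sort all $n+1$ draws as $y_1\le\dots\le y_{n+1}$, breaking ties at random, and put $g_i=g(y_i)$. Given the sorted values, the position $i$ of $\xi_0$ is uniform.

The draw $\xi_0$ can move only if $r+1\le i\le n+1-r$, and then it moves to $y_{i-1}$ or $y_{i+1}$. This increases $g$ by at most $(g_{i-1}-g_i)^++(g_{i+1}-g_i)^+$. The sequence $(g_i)$ is nonnegative, and it first weakly decreases and then weakly increases. The increases therefore telescope, and their sum over $i$ is at most $g_r+g_{n+2-r}$.

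For $j\in\{r,n+2-r\}$, either all the terms with $i\le j$ or all the terms with $i\ge j$ are at least $g_j$. In both cases there are at least $r$ such terms, so $g_j\le\frac1r\sum_ig_i$. The expected increase is thus at most $\frac2r\cdot\frac1{n+1}E[\sum_ig_i]=\frac2rPg$. □

Now draw a second batch of size $m$, with empirical distribution $\hat P$. Define a measure $W$ and a distribution $Q$ on the knots by
$$W(k)=(1+\gamma)(\hat PK)(k)+\frac\gamma n,\qquad Q=\frac W{|W|}.$$
Both $K$ and $Q$ are computed from the samples alone. The measure $M$ in the next lemma depends on $P$ as well, and is used only in the analysis.

LEMMA 4.3 *There is a random nonnegative measure $M$ on the support of $P$ such that:*

*(i) $M\ge PK$ for every sample;*

*(ii) $M/|M|\ge(1-p)Q$ for every sample;*

*(iii) $E[Mg]\le(1+5\gamma)Pg$ for every nonnegative convex $g$.*

PROOF. Let $P^{\rm out}$ be the restriction of $P$ to the complement of $I$. Call the sample *good* if $|P^{\rm out}|\le p$ and $W(k)\ge(PK)(k)$ for every knot $k$. Define
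$$M=\begin{cases}W+P^{\rm out}&\text{if the sample is good},\\ PK+Q/p&\text{otherwise.}\end{cases}$$
Property (i) is immediate. On a good sample, $|W|\ge1-p$ and $|P^{\rm out}|\le p$, so $|W|/|M|\ge1-p$. On a bad sample, $M/|M|\ge Q/(1+p)$. This proves (ii).

We claim that, conditional on any one $\xi_i$, the sample is bad with probability at most $\delta$. Let $q$ be the smallest point with $P((-\infty,q])>p/2$. If the mass to the left of $I$ exceeds $p/2$, then fewer than $r$ elements of the first batch are at most $q$. Among the other $n-1$ elements, this count is binomial with mean at least $2r$. By the Chernoff bound, it is less than $r$ with probability at most $e^{-r/4}$. The right tail is symmetric. Hence $|P^{\rm out}|>p$ has conditional probability at most $\delta/2$.

Next condition on the whole first batch. For a knot $k$, apply Lemma 2.4 to the second batch and the function $K(\cdot,k)$, with parameter $\gamma/2$, bound $G=1$ and $s=\log(2n/\delta)$. Since $(1+\gamma)(1-\gamma/2)\ge1$, with probability at least $1-\delta/(2n)$,
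$$(PK)(k)\le(1+\gamma)(\hat PK)(k)+\frac{4(s+6)}{\gamma m}\le W(k).$$
A union bound over the knots proves the claim.

For (iii), assume $Pg<\infty$ and let $S=\sum_{i=1}^ng(\xi_i)$. We take the expectation over the second batch and then use Lemma 4.2. This shows that good samples contribute at most
$$E[Wg+P^{\rm out}g]\le(1+\gamma)E[(PK)g]+\frac\gamma nE[S]\le\big((1+\gamma)^2+\gamma\big)Pg.$$
On any sample, $(PK)g\le Pg+S$ and $Qg\le S$. By the claim, bad samples contribute at most $\delta(1+2n/p)Pg\le\gamma Pg$. The two contributions add up to at most $(1+5\gamma)Pg$. □

**4.2 An Algorithm** Suppose that every product distribution has an $(\epsilon,p)$-hedge, where $p\le\frac12$. Let $0<\eta\le1$ and $\gamma=\eta/(10T)$. The algorithm has three steps.

1. For each $t$, compute $K_t$ and $Q_t$ from $n+m$ samples of $z_t$, as in Section 4.1.
2. Take an $(\epsilon,p)$-hedge $\pi$ for $Q_1\times\dots\times Q_T$.
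3. Return the policy $\hat\pi(z)=E[\pi(z')]$, where the $z'_t$ are drawn independently from $K_t(z_t,\cdot)$.

The $t$th decision of $\pi(z')$ depends only on $z'_1,\dots,z'_{t-1}$. Hence the $t$th decision of $\hat\pi(z)$ depends only on $z_1,\dots,z_{t-1}$, and $\hat\pi$ is indeed a policy.

THEOREM 4.1 *Consider a program with $T$ independent scalar shocks and a nonnegative jointly convex cost. If every product distribution has an $(\epsilon,p)$-hedge, then the algorithm uses $O\big(\frac{T^3}{\eta^3p}\log^2\frac T{\eta p}\big)$ samples of each shock and satisfies*
$$E[L(\hat\pi,P)]\le(1+\epsilon)(1+\eta)\mathrm{OPT}(P)\qquad\text{for every }P.$$
*For every $\epsilon>0$ we have $N(\epsilon)\ge1/(2Tp(2\epsilon))$. If $\epsilon\le1$ and $p(\epsilon)>0$, then*
$$N(3\epsilon)\le\frac{CT^3}{\epsilon^3p(\epsilon)}\log^2\frac T{\epsilon\,p(\epsilon)}.$$

PROOF. Let $M_t$ be the measure of Lemma 4.3 for the $t$th shock. The rounding preserves means, so Jensen's inequality gives $f(\hat\pi(z),z)\le E[f(\pi(z'),z')]$. Together with Lemma 4.3(i), this yields
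$$L(\hat\pi,P)\le L(\pi,P_1K_1\times\dots\times P_TK_T)\le L(\pi,M).$$
By Lemma 4.3(ii), the hedging property applies to the normalized measures $M_t/|M_t|$. Both $L$ and $\mathrm{OPT}$ are homogeneous in each $M_t$. Hence $L(\pi,M)\le(1+\epsilon)\mathrm{OPT}(M)$.

The measures $M_1,\dots,M_T$ are independent, and the cost of a fixed policy is multilinear in them. Therefore
$$E[\mathrm{OPT}(M)]\le \mathrm{OPT}(E[M_1]\times\dots\times E[M_T])\le(1+5\gamma)^T\mathrm{OPT}(P),$$
where the second inequality follows from Lemmas 4.3(iii) and 4.1. Finally, $(1+5\gamma)^T\le e^{\eta/2}\le1+\eta$.

The upper bound on $N(3\epsilon)$ follows by taking $\eta=\epsilon$ and $p=p(\epsilon)/2$. The lower bound is Lemma 2.2. □

COROLLARY 4.1 *For the programs of Theorem 4.1, the three conditions of Corollary 3.1 are equivalent. Moreover, the limiting relative error attainable from samples is exactly that attainable by hedging:*
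$$\inf\{\epsilon:N(\epsilon)<\infty\}=\inf\{\epsilon:p(\epsilon)>0\}.$$

PROOF. The equivalence is proved as in Corollary 3.1. For the identity, let $p\to0$ in Lemma 2.2 and $\eta\to0$ in Theorem 4.1. □

The shocks must be scalar for a bound of this form to hold. Take Example 3.1 with $\lambda=1$, and place its scenarios at the vertices of a convex polygon $Z\subseteq\mathbb R^2$. Extend the cost to $X\times Z$ by its convex envelope. The extension is jointly convex, agrees with the original cost at the vertices, and takes values in $[1,3]$. It satisfies (5) with $\lambda=1$, so $p(\epsilon)\ge\epsilon/3$ for every $d$. Nevertheless, $N(\epsilon)>d/(256\epsilon^2)$ for $\epsilon\le\frac18$.

**4.3 Inventory Control with Convex Costs** We apply the criterion to the multiperiod model of [14] with a general mismatch cost. The system starts empty. In period $t$ the inventory is raised to $y_t$, and then a demand $z_t\ge0$ occurs. Thus $y_1\ge0$ and $y_{t+1}\ge y_t-z_t$. The cost is $\sum_{t=1}^Tc(y_t-z_t)$, where $c:\mathbb R\to[0,\infty)$ is convex and vanishes at $0$ and nowhere else.

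We use the standard dynamic programming solution of this model. Let $U_t(y)$ be the optimal expected cost of periods $t,\dots,T$ given $y_t=y$. This function is convex and has a minimizer $R_t$. The base-stock policy with levels $R_1,\dots,R_T$ is optimal. The argument in [14, Section 3.1] applies to any $c$ as above.

THEOREM 4.2 *Consider this model with independent demands and any horizon $T\ge1$.*

*(i) Suppose that $c(-2u)\le\kappa\,c(u)$ for all real $u$ and some $\kappa\ge2$, and let $q=\log_2\kappa$. Then, for $\epsilon\le1$, we have $N(\epsilon)\le C_\kappa T^5\epsilon^{-3-q}\log^2(2T/\epsilon)$, where $C_\kappa$ depends only on $\kappa$.*

*(ii) If there is no such $\kappa$, then $N(\epsilon)=\infty$ for every $\epsilon$, however large.*

PROOF. (i) Let $\bar c(u)=\max(c(u),c(-u))$. The hypothesis gives $\bar c\le\kappa c$ and $\bar c(2u)\le\kappa\bar c(u)$. It follows that $\bar c(u+v)\le\kappa(\bar c(u)+\bar c(v))$, and that $\bar c(v/\theta)\le\kappa\theta^{-q}\bar c(v)$ for $0<\theta\le1$. Put $\theta=\epsilon/(2\kappa^2)$ and $\Lambda=\kappa^2\theta^{1-q}$. By convexity,
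$$c(u+v)\le(1-\theta)c(u)+\theta c(u+v/\theta)\le(1+\tfrac\epsilon2)c(u)+\Lambda\bar c(v).\tag{6}$$

Let $p=\epsilon/(8\kappa^2\Lambda T^2)=\theta^q/(4\kappa^2T^2)$. We show that the optimal base-stock policy $\pi$ for $Q$, with levels $R_t$, is an $(\epsilon,p)$-hedge. Let $P_t\ge(1-p)Q_t$ for all $t$, and let $\pi'$, with levels $R'_t$, be optimal for $P$. Write $P=\beta Q+P^\perp$, where $\beta=(1-p)^T\ge\frac12$ and $P^\perp$ is a nonnegative measure of mass at most $pT$.

The total optimal cost is at least $\min U_t$, and $\min U_t$ is at least the one-period cost at the base-stock level. Therefore
$$Q_t\,c(R_t-\cdot)\le \mathrm{OPT}(Q)\le2\mathrm{OPT}(P),\qquad Q_t\,c(R'_t-\cdot)\le2P_t\,c(R'_t-\cdot)\le2\mathrm{OPT}(P).$$
For every $z$ we have $\bar c(R_t-R'_t)\le\kappa^2(c(R_t-z)+c(R'_t-z))$. Averaging over $Q_t$ gives $\bar c(R_t-R'_t)\le4\kappa^2\mathrm{OPT}(P)$.

By induction on $t$, the inventory levels of the two policies differ by at most $\max_s|R_s-R'_s|$ on every path. By (6),
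$$f(\pi(z),z)\le(1+\tfrac\epsilon2)f(\pi'(z),z)+4T\kappa^2\Lambda\,\mathrm{OPT}(P).$$
We use this bound on $P^\perp$ and the optimality of $\pi$ on $Q$. This gives
$$L(\pi,P)\le\beta L(\pi',Q)+(1+\tfrac\epsilon2)L(\pi',P^\perp)+4pT^2\kappa^2\Lambda\,\mathrm{OPT}(P)\le(1+\epsilon)\mathrm{OPT}(P).$$
Theorem 4.1, applied with $\epsilon/3$, now gives the sample bound.

(ii) Suppose that $N(\epsilon)<\infty$. By Lemma 2.2, hedges with ratio $\alpha=1+2\epsilon$ exist for some $p>0$. Let $Q$ have zero demand before period $T$ and demand $s$ in period $T$. Let $a$ be the level that its hedge chooses in period $T$ after observing zero demands.

Contaminate the last period by a point mass at $z\ge0$, and compare with the policy that orders nothing before period $T$ and then orders $y\ge0$. This gives
$$c(a-z)\le\alpha\,c(y-z)+(\alpha/p)\,c(y-s).$$
The choice $y=z=s$ shows that $a=s$. Given $u$, take $s=2|u|$ and $y=s+u$. With $z=s+u$ we get $c(-u)\le(\alpha/p)c(u)$. With $z=s+2u$ we then get $c(-2u)\le(\alpha(\alpha+1)/p)\,c(u)$. □

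For instance, the cost $h(u^+)^k+b((-u)^+)^k$ is learnable for all $h,b>0$ and $k\ge1$. No finite ratio is attainable if the two exponents differ, or if the cost grows exponentially.

**5. Classification of Linear Programs** In this section we determine which two-stage linear programs are learnable. Let $X\subseteq\mathbb R^d$ and $Z$ be nonempty polyhedra, and let
$$\ell(x,z)=\max_{1\le k\le n}\big(a_k^\top x+b_k^\top z+c_k\big).$$
By duality, the total cost has this form whenever only the right-hand side is random and the second-stage program has a finite optimum on $X\times Z$. As in Section 3, we assume that $\ell\ge0$ and that the level sets are bounded in one scenario. Since $\ell$ is Lipschitz in $z$, they are then bounded in every scenario.

**Definition 5.1** *A decision $x'$* dominates *$x$ if $\ell_{x'}\le\ell_x$ on $Z$. A decision $x$ is* efficient *if every decision that dominates it has the same cost as $x$ in every scenario.*

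Every decision is dominated by an efficient one. To see this, start with the compact set of decisions that dominate it, and minimize the cost successively in each scenario of a countable dense subset of $Z$. Any point in the intersection of the resulting nested compact sets is efficient. In particular, every distribution has an efficient optimal decision.

The next lemma says that no decision can gain much on an efficient one without losing comparably in a scenario of moderate size.

LEMMA 5.1 *The closure of the set of efficient decisions is a finite union of polyhedra. Moreover, there is a constant $C_1$, depending on the program, with the following property. Every efficient $x$ has a finite set $W(x)\subseteq Z$ of scenarios, each of norm at most $C_1(1+\|x\|)$, such that for all $a\in X$ and $w\in Z$,*
$$\ell(x,w)-\ell(a,w)\le C_1\max_{w'\in W(x)}\big(\ell(a,w')-\ell(x,w')\big)^+.$$

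PROOF. Let $A(x,w)$ be the set of indices that attain the maximum in $\ell(x,w)$. Let $\mathcal A(x)=\{A(x,w):w\in Z\}$, and let $J(x)$ be the union of these sets. The *type* of $x$ consists of $\mathcal A(x)$ and the cone $\mathcal C(x)$ of feasible directions at $x$. There are finitely many types. By Fourier–Motzkin elimination, the decisions of a given type form a finite Boolean combination of half-spaces. The closure of such a set is a finite union of polyhedra.

Put $g_A(v)=\max_{k\in A}a_k^\top v$. Then $g_{A(x,w)}$ is the directional derivative of $\ell(\cdot,w)$ at $x$, and so
$$g_{A(x,w)}(a-x)\le\ell(a,w)-\ell(x,w).\tag{7}$$
We claim that $x$ is efficient if and only if, for every $v\in\mathcal C(x)$,
$$g_A(v)\le0\text{ for all }A\in\mathcal A(x)\quad\Longrightarrow\quad g_A(v)=0\text{ for all }A\in\mathcal A(x).\tag{8}$$
If (8) holds and $a$ dominates $x$, then (7) forces $\ell_a=\ell_x$.

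Conversely, suppose that $v$ violates (8). For each $k$, the set $\{x':k\in J(x')\}$ is the projection of a polyhedron, and hence closed. Thus $J(x+sv)\subseteq J(x)$ for small $s>0$. Since $a_k^\top v\le0$ for all $k\in J(x)$, the decision $x+sv$ dominates $x$. For small $s$ it is strictly cheaper in a scenario with a negative directional derivative. This proves the claim. Efficiency therefore depends only on the type, which gives the first assertion.

Fix an efficient type, and define
$$G(v)=\max_{k\in J(x)}(a_k^\top v)^+,\qquad H(v)=\max_{A\in\mathcal A(x)}(-g_A(v)).$$
By (8), on $\mathcal C(x)$ the equality $G(v)=0$ implies $H(v)\le0$. Split $\mathcal C(x)$ into finitely many polyhedral cones on which $G$ and $H$ are linear. By checking their finitely many generators, we get $H\le C_1G$ for some constant $C_1$. One constant serves all types.

For each $k\in J(x)$, choose a scenario $w_k$ with $k\in A(x,w_k)$. Such scenarios are the solutions of a feasible linear system whose matrix is fixed and whose right-hand side is affine in $x$. By Hoffman's bound [10], the distance from the origin to the solution set is at most a constant times the violation at the origin, where the constant depends only on the matrix. After enlarging $C_1$, we may therefore take $\|w_k\|\le C_1(1+\|x\|)$.

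Let $W(x)=\{w_k:k\in J(x)\}$. By (7), we have $\ell(x,w)-\ell(a,w)\le H(a-x)$ and $a_k^\top(a-x)\le\ell(a,w_k)-\ell(x,w_k)$. Combining these with $H\le C_1G$ completes the proof. □

A learnable program satisfies (2) for every $\epsilon$, but with a coefficient $2/p$ that could grow as $\epsilon\to0$. Polyhedral structure removes this dependence.

LEMMA 5.2 *If the program is learnable, then there is a $\lambda$ such that (5) holds for all efficient $x$ and $x'$.*

PROOF. For $u=(x,x',z,w)$, write
$$D(u)=\ell(x,w)-\ell(x',w),\qquad S(u)=\ell(x,z)+\ell(x',z).$$
Fix $\epsilon\in(0,1]$. By Lemma 2.2, there is a $p_\epsilon>0$ such that every point mass $\mathbf 1_z$ has an $(\epsilon,p_\epsilon)$-hedge $a$. Let $x$ be efficient, and split
$$D(u)=\big(\ell(x,w)-\ell(a,w)\big)+\big(\ell(a,w)-\ell(x',w)\big).$$
Bound the first term by Lemma 5.1 followed by (2), and bound the second term by (2). This gives
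$$D(u)\le C_1\Big(\epsilon\max_{w'\in W(x)}\ell(x,w')+\frac2{p_\epsilon}\ell(x,z)\Big)+\epsilon\,\ell(x',w)+\frac2{p_\epsilon}\ell(x',z).$$
The function $\ell$ grows at most linearly. Hence, for a constant $C_2$ that does not depend on $\epsilon$,
$$D(u)\le C_2\,\epsilon\,(1+\|u\|)+\frac{C_2}{p_\epsilon}S(u).\tag{9}$$

By continuity, (9) holds for all $x$ in the closure of the efficient set. By Lemma 5.1, the resulting domain of $u$ is a finite union of polyhedra. We subdivide these so that $D$ and $S$ are affine on each. Each polyhedron is generated by finitely many points and finitely many directions. The function $S$ is nonnegative at the points and has nonnegative slope along the directions.

If $S=0$ at a generating point, then letting $\epsilon\to0$ in (9) shows that $D\le0$ there. If $S$ has zero slope along a generating direction $r$, then (9) shows that the slope of $D$ along $r$ is at most $C_2\epsilon\|r\|$ for every $\epsilon$. This slope is therefore at most $0$. Hence some finite $\lambda$ satisfies $D\le\lambda S$ at all generating points, and the corresponding inequality between slopes along all generating directions. It follows that $D\le\lambda S$ on the whole domain. □

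LEMMA 5.3 *Suppose that (5) holds for all efficient $x$ and $x'$. Let $\hat x$ be an efficient optimal decision for the empirical distribution of $N$ samples. Then*
$$E[P\ell_{\hat x}]\le\Big(1+C\lambda\sqrt{d\log(2n)/N}\Big)\mathrm{OPT}(P).$$

PROOF. Let $x^*$ be efficient and optimal for $P$. For efficient $x$, let $\rho(x)=\sup_w|\ell_x(w)-\ell_{x^*}(w)|$. Averaging (5) over the sample gives $\rho(\hat x)\le2\lambda\hat P\ell_{x^*}$.

Let $\Gamma$ be the supremum of $|P\phi-\hat P\phi|$ over the zero function and the functions $\phi=(\ell_x-\ell_{x^*})/\rho(x)$, where $x$ is efficient and $\rho(x)>0$. Since $\hat x$ is optimal for $\hat P$,
$$P\ell_{\hat x}-P\ell_{x^*}\le\rho(\hat x)\,\Gamma\le2\lambda\Gamma\,\hat P\ell_{x^*}.$$

We use the following standard bound [21, Theorems 2.6.7 and 2.14.1]. If the subgraphs of a class of $[-1,1]$-valued functions have VC dimension at most $V\ge1$, then the expected supremum of $|P\phi-\hat P\phi|$ is at most $C\sqrt{V/N}$.

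For a fixed pair $(w,\tau)$, whether $\phi(w)>\tau$ is determined by the signs of $n$ affine functions of $(x,\rho)\in\mathbb R^{d+1}$. Hence $V\ge d+1$ pairs admit at most $(CVn/(d+1))^{d+1}$ patterns, and they can be shattered only if $V=O(d\log(2n))$. Thus $E[\Gamma]\le C\sqrt{d\log(2n)/N}$.

Changing one sample changes $\Gamma$ by at most $2/N$, so $E[\Gamma\mid z^i]\le E[\Gamma]+2/N$. It follows that $E[\Gamma\,\hat P\ell_{x^*}]\le(E[\Gamma]+2/N)\mathrm{OPT}(P)$. □

THEOREM 5.1 *Consider a two-stage linear program with random right-hand side, finite nonnegative costs and bounded level sets. Exactly one of the following holds.*

*(i) Some decision is optimal in every scenario, and no samples are needed.*

*(ii) There is no such decision, and (5) holds on the efficient decisions for some $\lambda$. Then $N(\epsilon)=\Theta(\epsilon^{-2})$ as $\epsilon\to0$, and SAA over the efficient decisions attains this order.*

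*(iii) For every $\lambda$, inequality (5) fails on the efficient decisions. Then $N(\epsilon)=\infty$ for all sufficiently small $\epsilon$.*

PROOF. In case (i) all efficient decisions have the same cost function, so (5) holds for them. The three cases are thus exclusive and exhaustive. Lemma 5.2 gives the conclusion of (iii), and Lemma 5.3 gives the upper bound in (ii).

It remains to prove the lower bound in (ii). The sets of minimizers of $\ell(\cdot,z)$ are compact and have an empty intersection. Hence some finitely many scenarios have no common minimizer. On the simplex of distributions over these scenarios, $\mathrm{OPT}$ is concave and piecewise linear. It is not affine, for otherwise an optimal decision at the barycenter would be a common minimizer.

It follows that there are a relative interior point $P_0$, a direction $\nu$ and a constant $c_0>0$ such that, for small $\theta>0$, the distributions $P_\pm=P_0\pm\theta\nu$ satisfy
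$$\mathrm{OPT}(P_+)+\mathrm{OPT}(P_-)\le2\mathrm{OPT}(P_0)-c_0\theta.$$
The costs of any decision under $P_+$ and $P_-$ add up to at least $2\mathrm{OPT}(P_0)$. Its two regrets therefore add up to at least $c_0\theta$.

Take $\theta=c_0'/\sqrt N$ for a small constant $c_0'>0$. The laws of $N$ samples from $P_+$ and $P_-$ are then within total variation $\frac12$. The two expected regrets of any algorithm thus add up to at least $c_0\theta/2$. Since $\mathrm{OPT}$ is bounded on the simplex, the worst-case relative error is $\Omega(N^{-1/2})$. □

Case (iii) contains very simple inventory networks. Consider two warehouses with stocks $x_1,x_2\ge0$. Each serves a market of its own, and either can serve a third, shared market. After demand has been allocated optimally, each leftover unit costs $h>0$ and each unmet unit costs $b>0$.

Let $z$ be one unit of demand in the shared market, and let $w_i$ be one unit of demand in the market of warehouse $i$. The decision $(1,0)$ costs nothing under any mixture of $z$ and $w_1$, and it is the only decision that costs nothing in $w_1$. A hedge for $\mathbf 1_z$, with any finite ratio, must therefore equal $(1,0)$. By symmetry it must also equal $(0,1)$. Hence there is no hedge, and by Lemma 2.2 no number of samples guarantees any finite ratio for this network.
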